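# A Lower Bound for the Gradient Projection Method with Deterministic Search Along the Projection Arc

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study the gradient projection method for a convex cost with Lipschitz continuous gradient. The step size may be chosen by any deterministic rule that uses the iterates, the gradients at the iterates, and the cost at every point of the current and earlier projection arcs. We show that no such rule attains the $O(k^{-2})$ worst-case rate of methods with momentum. For each rule there is a problem in $L^2[0,1]$, either unconstrained or with a nonnegativity constraint, on which the cost error is at least a constant times $k^{-5/3}$ for every $k\ge1$, and is not $O(k^{-15/11})$. The first bound also holds for unconstrained problems in $R^n$ when $k\le n-2$. Randomized rules, and rules that use the full gradient at rejected trial points, are not covered.**

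## I. Introduction

The method of Goldstein [1] and of Levitin and Polyak [2] minimizes a differentiable function $f$ over a closed convex subset $Q$ of a Hilbert space by the iteration

$$x_{k+1}=x_k(a_k),\qquad x_k(a)=P_Q[x_k-a\nabla f(x_k)],\quad a\ge0, \tag{1}$$

where $P_Q$ is the projection on $Q$. Its only free element is the step size $a_k$. McCormick [3] chose $a_k$ by minimizing the cost along the arc $x_k(\cdot)$. Bertsekas [4] replaced this minimization by an Armijo test that needs finitely many cost evaluations on the arc. Later rules also use earlier gradients, or allow the cost to increase [5]–[7]. We ask how much can be gained by any further work of this kind.

Suppose that $f$ is convex and $\nabla f$ has Lipschitz constant $L$. The step size $1/L$ gives a cost error of $O(k^{-1})$. Adding momentum gives $O(k^{-2})$ [8], [9], which no first-order method can improve in high dimension [10]. For unconstrained quadratic costs momentum is unnecessary, since the same order is obtained from step sizes of Chebyshev type [11].

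Step sizes also give some acceleration for general convex costs. Suitable predetermined schedules attain the exponent $\log_2(1+\sqrt2)\approx1.27$ [12], [13], also in the presence of constraints [14]. An exponent of about $1.119$ can be guaranteed at all stopping times simultaneously [15]. For separable strongly convex costs, random step sizes attain the fully accelerated asymptotic rate [16].

In the other direction, recent preprints [17]–[20] give lower bounds for predetermined schedules. These bounds fit the cost to a schedule known in advance, so they do not apply to a line search. The distinction matters, because adaptive and randomized step sizes can improve on the exponent $\log_2(1+\sqrt2)$ [21], [22]. For arbitrary adaptive rules we know of no earlier lower bound beyond the order $k^{-2}$ that holds for all first-order methods.

In this paper we show that a polynomial gap remains for every deterministic rule, even if it can evaluate the cost on the whole projection arc at no charge. The rule may have unlimited memory and need not decrease the cost.

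Our construction uses a chain of one-sided Huber functions in which each long step activates the next link. This device comes from the work on predetermined schedules, in particular [18]. Two further ideas deal with adaptivity. First, we superpose chains so that the remaining lifetimes of their active links, suitably weighted, always have an exponential distribution. No knowledge of future steps is then needed. Second, we add auxiliary variables that make the next link invisible along the projection arc, so it can be chosen after the search has ended. The final averaging over scales resembles the potential-theoretic argument for quadratics (see [16]). The use of the cost just after a long step to limit rates valid at all stopping times follows [20], [23]. No result from these papers is needed in the proofs.

Section II states the result. Section III constructs the cost, and Section IV derives the rates. One numerical inequality is proved in the Appendix.

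## II. General Step-Size Rules

Let $X=L^2[0,1]$, with norm $|\cdot|$, and let

$$Q=X\qquad\text{or}\qquad Q=\{x\in X\mid x\ge0\text{ almost everywhere}\}. \tag{2}$$

The second set is the simplest pointwise constraint of optimal control. Given $L,R>0$, let $x_0$ equal $R\sqrt2$ on $[0,\frac12]$ and zero elsewhere. We call $f:X\to(-\infty,\infty)$ *admissible* if it is convex, $\nabla f$ has Lipschitz constant $L$, and the minimum of $f$ over $Q$ is zero and is attained within distance $R$ of $x_0$. Write

$$\varphi_k(a)=f[x_k(a)],\qquad a\ge0.$$

*Definition:* A *step-size rule* is any sequence of mappings that determine $a_k\in[0,\infty)$ from

$$x_i,\quad\nabla f(x_i),\quad\varphi_i(\cdot),\qquad i=0,\dots,k. \tag{3}$$

The mappings may depend on $Q$, $L$, $R$, and a planned number of iterations. They need not be continuous or computable. The definition includes the Armijo rules of [4], exact and limited minimization along the arc, Polyak's step size, the rules of [5] and [7], and nonmonotone searches. It also includes Wolfe's conditions, since $\varphi_k$ determines its own derivative. Where a particular recipe fails to define a step size, it may be completed arbitrarily.

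*Proposition 1:* There is an absolute constant $c>0$ with the following property. For either set (2), any $L,R>0$, and any step-size rule, there is an admissible $f$ for which the sequence generated by (1) satisfies both of the following.

a) For all $k\ge0$,

$$\inf_{a\ge0}f[x_k(a)]\ge\frac{cLR^2}{(k+1)^{5/3}},\qquad|\nabla f(x_k)|\ge\frac{cLR}{(k+1)^{5/3}}. \tag{4}$$

b) $\limsup_{k\to\infty}k^{15/11}f(x_k)=\infty$.

Part a) applies to every iterate and every trial point, even if the rule is designed for one value of $k$. Part b) limits guarantees that are to hold at all iterations.

Rescaling the variable and the cost turns a rule into another rule. We therefore take $L=2$ and $R=1$.

We now fix the constants of the proof. Write $v_+=\max(v,0)$, and for $0<\eta\le\frac14$ define

$$q(t)=2t+2\eta(1+t)^2,\qquad K=\int_0^\infty q(t)^2e^{-t}\,dt,$$

$$G(t)=e^{-t}+(1-e^{-t})\frac{(t-\eta)_+^2}{K}. \tag{5}$$

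Note that $K\ge8$ and that $K\to8$ as $\eta\to0$.

*Lemma 1:* There exist $\eta\in(0,\frac14]$ and $p\in(\frac35,1)$ such that

$$\int_0^\infty t^{-1-p}\ln G(t)\,dt>0.$$

The proof is in the Appendix. Fix such $\eta$ and $p$, and put $\alpha=15/11$. Choose $\delta\in(0,\frac14)$ so small that

$$\frac{1+\delta}{p}\le\frac53,\qquad\frac{p\alpha}{1+\delta}+\frac{(1-p)(\alpha-4\delta)}{3}>1. \tag{6}$$

This is possible because both inequalities hold strictly at $\delta=0$ when $p>\frac35$. Finally, set $\Lambda=\eta^3$ and $\Delta=\eta^{-2}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## III. Construction of the Cost Function

Throughout this section, $a_0,a_1,\dots$ is an arbitrary sequence of nonnegative numbers. We associate with it an admissible cost for which the data (3) depend only on $a_0,\dots,a_{k-1}$.

### The Variables

Let $\omega=(\lambda,t_1,t_2,\dots)$ have independent components, where

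$$\Pr(\lambda\le v)=(v/\Lambda)^\delta,\qquad 0<v\le\Lambda,$$

and each $t_j$ has density $q(t)^2e^{-t}/K$ on $(0,\infty)$. Expectation is denoted by $\mathbb E$. This measure only weights the coordinates of the problem. The step sizes do not depend on $\omega$. Put

$$w=\lambda/\eta,\qquad r_j=t_j/\lambda,\qquad M_j=\lceil r_j/\Delta\rceil,\qquad N_j=1+w(M_j+1).$$

Then $w\le\eta^2$, $\lambda\Delta\le\eta$, and $N_j\le1+\eta(1+t_j)$. Consequently

$$q(t_j)/\lambda\ge(1+N_j)r_j+N_j/w. \tag{7}$$

For each $\omega$ we use *main variables* $z_j$, $j\ge0$, and *auxiliary variables* $d_{jm}$, $j\ge1$, $m\ge0$, with the norm

$$\|(z,d)\|^2=\sum_jz_j^2+w\sum_{j,m}d_{jm}^2.$$

In this norm the $d_{jm}$ component of a gradient is $w^{-1}$ times the partial derivative.

We identify $X$ with the space of measurable families $x(\omega)=(z,d)$ for which $|x|^2=\mathbb E\|x(\omega)\|^2$ is finite. To do so, divide $[0,1]$ into countably many intervals, one for each variable, and assign $[0,\frac12]$ to $z_0$. Identify each interval, with normalized length, with the standard atomless probability space of $\omega$, and rescale the variables by positive factors. The resulting isometry preserves nonnegativity.

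Thus $x_0$ is the point with $z_0=1$ and all other variables zero. The projection $P_Q$ is either the identity or replaces each variable by its positive part.

### The Stages

For each $\omega$, we divide the iterations into stages. Stage $j$ has a *lifetime* $r_j$, a *speed* $u_j\ge0$, and a *threshold* $\ell_j\ge0$. At iteration $k$, the current stage is $J_k$, and the sum of the steps already taken in that stage is $s_k$. Initially

$$J_0=1,\qquad s_0=0,\qquad u_1=\lambda/q(t_1),\qquad\ell_1=0.$$

Let $(J,s)=(J_k,s_k)$. If $s+a_k\le r_J$, set $(J_{k+1},s_{k+1})=(J,s+a_k)$. Otherwise set $(J_{k+1},s_{k+1})=(J+1,0)$ and

$$m_J=\lceil s/\Delta\rceil,\qquad\ell_{J+1}=m_J\Delta u_J,\qquad u_{J+1}=u_J\frac{(\lambda a_k-\eta)_+}{q(t_{J+1})}. \tag{8}$$

We always have $s\le r_J$, and hence $m_J\le M_J$.

### The Cost

For each stage that occurs, let

$$b_j=\frac{N_ju_j}{w},\qquad h_j(v)=\frac{w}{2N_j}\left[v_+^2-(v-b_j)_+^2\right]. \tag{9}$$

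The function $h_j$ is convex and vanishes for $v\le0$. Its derivative lies in $[0,u_j]$, equals $u_j$ for $v\ge b_j$, and has Lipschitz constant $w/N_j$. Define

$$E_j=h_j(z_{j-1}-\ell_j-z_j)+w\sum_{m=0}^{M_j}\left[h_j(z_{j-1}-\ell_j-d_{jm})+\tfrac12(d_{jm}-m\Delta u_j)_+^2\right].$$

If stage $j+1$ occurs, put

$$D_j=N_{j+1}h_{j+1}(d_{jm_j}-\ell_{j+1}),$$

and otherwise put $D_j=0$. The cost is

$$F_\omega=\sum_j(E_j-D_j),\qquad f(x)=\mathbb E\,F_\omega(x(\omega)). \tag{10}$$

All such sums run over the stages that occur. We also use the truncations

$$F_\omega^J=E_1+\sum_{j=1}^{J-1}(E_{j+1}-D_j).$$

Observe that $F_\omega^{J_k}$ is determined by $\omega$ and $a_0,\dots,a_{k-1}$.

Informally, stage $j$ pushes $z_j$ and its auxiliary copies $d_{jm}$ forward at speed $u_j$. Each copy has a quadratic penalty ahead of it. When the stage ends, part of one of these penalties is removed and used to drive the next stage. The exchange does not alter the cost as long as the copy equals $z_j$ and the next variables are zero. It is therefore invisible to the search.

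*Lemma 2:* The function $f$ is admissible with $L=2$ and $R=1$, and the origin is a minimizer.

*Proof:* By (9), subtracting $D_j$ from $E_j$ replaces the term $\frac w2(d_{jm_j}-\ell_{j+1})_+^2$ by $\frac w2(d_{jm_j}-\ell_{j+1}-b_{j+1})_+^2$. Hence $F_\omega$ is a sum of nonnegative convex functions of affine forms, each vanishing at the origin. The curvature of any partial sum in a direction $(z,d)$ is at most

$$\sum_j\left\{\frac w{N_j}(z_{j-1}-z_j)^2+w\sum_{m=0}^{M_j}\left[\frac w{N_j}(z_{j-1}-d_{jm})^2+d_{jm}^2\right]\right\}$$

$$\le4w\sum_jz_j^2+(1+2w)\,w\sum_{j,m}d_{jm}^2\le2\|(z,d)\|^2.$$

The series therefore converges to a convex function with $0\le F_\omega\le\|\cdot\|^2$ whose gradient has Lipschitz constant 2. Each variable appears in finitely many terms, so the gradient can be computed term by term.

All parameters are measurable in $\omega$. Integration gives the same properties for $f$, with $\nabla f(x)(\omega)=\nabla F_\omega(x(\omega))$. Finally, $0\in Q$ and $|x_0|=1$. Q.E.D.

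Let $\{x_k\}$ be generated by (1) with this cost and the given step sizes. For fixed $k$ and $\omega$, write $J=J_k$, $s=s_k$, and $u=u_J$. Call an index $m\le M_J$ *pending* if $m\Delta\ge s$.

*Lemma 3:* The following statements hold at $x_k(\omega)$.

i) We have $z_J=us$, and $d_{Jm}=us$ for every pending $m$. For $j>J$, the variables $z_j$ and $d_{jm}$ are zero.

ii) If $u>0$, then $z_{J-1}-\ell_J\ge b_J+u[(1+N_J)r_J-N_Js]$.

iii) The gradients of $F_\omega$ and $F_\omega^J$ agree at $x_k(\omega)$, and their $z_J$ component is $-u$. At $x_k(a)(\omega)$, for every $a\ge0$, the variable $z_J$ and the pending $d_{Jm}$ equal $u(s+a)$, and $F_\omega=F_\omega^J$.

Consequently, the data (3) depend only on $a_0,\dots,a_{k-1}$.

*Proof:* For $k=0$, statement i) is clear, and ii) follows from (7) because $z_0=1=u_1q(t_1)/\lambda$. We assume i) and ii) at iteration $k$. We first deduce iii), and then i) and ii) at iteration $k+1$.

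If stage $J$ ever ends, the sum of its steps before the last one is at least $s$. Thus $m_J$ is pending, and $\ell_{J+1}\ge us$. It follows that for every $j\ge J$ for which stage $j+1$ occurs,

$$d_{jm_j}=z_j,\qquad z_{j+1}=0,\qquad d_{j+1,m}=0\ \text{ for all }m, \tag{11}$$

and also $z_j\le\ell_{j+1}$. Every affine form appearing in $E_{j+1}$ or $D_j$ is therefore nonpositive at $x_k(\omega)$. These terms have zero gradient, which proves that $\nabla F_\omega=\nabla F_\omega^J$ there.

If $u>0$, statements i) and ii) give

$$z_{J-1}-\ell_J-z_J\ge b_J+u(1+N_J)(r_J-s)\ge b_J. \tag{12}$$

So $h_J'$ equals $u$ at this argument. The same is trivially true if $u=0$. The quadratic penalties of the pending variables have zero derivative. Hence the gradient components for $z_J$ and for the pending $d_{Jm}$ all equal $-u$, while those for later stages vanish.

Along the arc, the former variables equal $u(s+a)$ and the latter remain zero. The projection does not affect these nonnegative values. Thus (11) holds on the entire arc, and there

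$$E_{j+1}=[1+w(M_{j+1}+1)]\,h_{j+1}(z_j-\ell_{j+1})=D_j,\qquad j\ge J.$$

This proves iii).

Suppose that the step $a_k$ does not end the stage. Then i) at iteration $k+1$ follows from iii), since the set of pending indices can only shrink. The contribution of $E_J$ to the derivative with respect to $z_{J-1}$ is at most $N_Ju$. The only other contribution comes from $E_{J-1}$, when $J>1$, and is nonpositive. Projection cannot decrease a variable. Hence $z_{J-1}$ decreases by at most $N_Jua_k$, and ii) is preserved.

Suppose instead that the step ends the stage. Then i) holds for the new stage, because its variables are zero. If $u_{J+1}>0$, then (7), (8), and $\lambda\Delta\le\eta$ give

$$z_J-\ell_{J+1}\ge u(a_k-\Delta)\ge u_{J+1}\frac{q(t_{J+1})}{\lambda}\ge b_{J+1}+u_{J+1}(1+N_{J+1})r_{J+1}.$$

This is ii) for the new stage.

The final assertion follows by induction from iii), since $F_\omega^{J_k}$ depends only on $\omega$ and $a_0,\dots,a_{k-1}$. Q.E.D.

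The next lemma bounds the error by an expression that does not depend on the order of the steps. Put

$$\Pi_k(\lambda)=\prod_{i<k}G(\lambda a_i),\qquad T_k=\Lambda^{-1}+\sum_{i<k}a_i.$$

*Lemma 4:* For all $k\ge0$,

$$f(x_k)\ge\frac2K\,\mathbb E[\lambda\Pi_k(\lambda)],\qquad|\nabla f(x_k)|^2\ge\frac1K\,\mathbb E[\lambda^2\Pi_k(\lambda)]. \tag{13}$$

Moreover,

$$f(x_k)\ge c\,T_k^{-1-\delta}, \tag{14}$$

$$f(x_{k+1})\ge c\,T_k^{-\delta}\min(a_k/T_k,1)^3\qquad\text{if }a_k\ge4\Delta. \tag{15}$$

*Proof:* Let $U_k=u_{J_k}$ be the current speed and $\rho_k=r_{J_k}-s_k$ the remaining lifetime. We claim that for every nonnegative measurable $g$,

$$\mathbb E[U_k^2g(\rho_k)\mid\lambda]=\frac{\lambda^2\Pi_k(\lambda)}{K}\int_0^\infty g(\rho)\lambda e^{-\lambda\rho}\,d\rho. \tag{16}$$

The density of $t_j$ gives

$$\mathbb E[q(t_j)^{-2}g(r_j)\mid\lambda]=\frac1K\int_0^\infty g(\rho)\lambda e^{-\lambda\rho}\,d\rho, \tag{17}$$

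which proves (16) for $k=0$. Assume (16) for $k$.

On the event $\rho_k\ge a_k$, the speed is unchanged and $\rho_{k+1}=\rho_k-a_k$. This event contributes the right side of (16) multiplied by $e^{-\lambda a_k}$.

On the event $\rho_k<a_k$, a new stage starts. The event $\{J_k=j,\ \rho_k<a_k\}$, and the speed on that event, depend only on $\lambda,t_1,\dots,t_j$. They are thus independent of $t_{j+1}$. By (8) and (17), the total contribution is the right side of (16) multiplied by

$$(1-e^{-\lambda a_k})(\lambda a_k-\eta)_+^2/K.$$

The two factors add up to $G(\lambda a_k)$, and the claim follows.

For $v\ge b_J$ we have $h_J(v)\ge u_J(v-b_J)$. Hence (12) implies $F_\omega(x_k(\omega))\ge2U_k^2\rho_k$. By Lemma 3, the squared norm of $\nabla F_\omega(x_k(\omega))$ is at least $U_k^2$. Now (13) follows from (16).

The event $1/(2T_k)\le\lambda\le1/T_k$ has probability $cT_k^{-\delta}$. Since $G(t)\ge e^{-t}$, we have $\Pi_k(\lambda)\ge e^{-1}$ on this event. This gives (14).

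For (15), take $\lambda$ in the same range and let $\bar a=\min(a_k,T_k)$. Then $4\Delta\le\bar a\le1/\lambda$. If $\rho_k\ge1/\lambda$, at least $\bar a/(4\Delta)$ pending indices satisfy $s_k\le m\Delta\le s_k+\bar a/2$. By Lemma 3 iii), the quadratic penalty of each contributes at least $wU_k^2\bar a^2/8$ to $F_\omega^{J_k}(x_{k+1}(\omega))$. The remaining terms are nonnegative, so

$$F_\omega(x_{k+1}(\omega))=F_\omega^{J_k}(x_{k+1}(\omega))\ge\eta\lambda U_k^2\bar a^3/32.$$

Applying (16) with $g$ the indicator of $[1/\lambda,\infty)$, and integrating over the stated range of $\lambda$, gives (15). Q.E.D.

## IV. Rate of Convergence

It remains to show that no step sequence can make $\Pi_k$ small at all scales. For $0<\mu\le\Lambda/2$, define

$$Z_\mu=\int_\mu^\Lambda\lambda^{-1-p}\,d\lambda,\qquad\Psi_\mu(a)=\frac1{Z_\mu}\int_\mu^\Lambda\lambda^{-1-p}\ln G(\lambda a)\,d\lambda.$$

We have $c\mu^{-p}\le Z_\mu\le C\mu^{-p}$. On $[\mu,\Lambda]$, the density of $\lambda$ is therefore at least $c\mu^\delta$ times the probability density $\lambda^{-1-p}/Z_\mu$. Jensen's inequality yields

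$$\mathbb E[\lambda^j\Pi_k(\lambda)]\ge c\,\mu^{j+\delta}\exp\Big(\sum_{i<k}\Psi_\mu(a_i)\Big),\qquad j=1,2. \tag{18}$$

*Lemma 5:* With constants independent of $\mu$ and $a$,

$$\Psi_\mu(a)\ge-C\mu^p\qquad\text{for }a\ge0, \tag{19}$$

$$\Psi_\mu(a)\ge c(\mu a)^p-C\mu^p\qquad\text{for }0\le a\le1/\mu, \tag{20}$$

$$\Psi_\mu(a)\ge2\ln(\mu a)-C\qquad\text{for }a>0. \tag{21}$$

*Proof:* By (5), $\ln G$ is negative on $(0,\theta_0)$ and positive on $(\theta_0,\infty)$, where $\theta_0=\eta+\sqrt K>1$. By Lemma 1 there is $\theta_1>\theta_0$ such that

$$I=\int_0^{\theta_1}t^{-1-p}\ln G(t)\,dt>0.$$

Suppose first that $\Lambda a<\theta_1$. The inequality $\ln G(\lambda a)\ge-\lambda a$ and $p<1$ give (19). Since $(\mu a)^p\le C\mu^p$ in this case, (20) also holds.

Suppose next that $\Lambda a\ge\theta_1$, and write

$$\Psi_\mu(a)=\frac{a^p}{Z_\mu}\int_{\mu a}^{\Lambda a}t^{-1-p}\ln G(t)\,dt.$$

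The integral is at least $I$ if $\mu a\le\theta_0$, and is nonnegative otherwise. This proves (19) and (20).

Finally, $G$ is positive and continuous, and $G(t)/t^2\to1/K$ as $t\to\infty$. Thus $G(t)\ge ct^2$, which gives (21). Q.E.D.

*Proof of Proposition 1:* We define the step sizes recursively. Once $a_0,\dots,a_{k-1}$ are fixed, Lemma 3 shows that all continuations of the sequence produce the same data (3). Let $a_k$ be the value that the rule assigns to these data. Let $f$ be the cost (10) associated with the resulting infinite sequence. It is admissible by Lemma 2, and the rule applied to $f$ produces exactly these step sizes.

*Part a).* Take $\mu_k=\frac12\Lambda(k+1)^{-1/p}$. By (19), the sum in (18) is at least $-C$. Hence (13) and (6) give

$$f(x_k)\ge c\mu_k^{1+\delta}\ge c(k+1)^{-5/3},\qquad|\nabla f(x_k)|^2\ge c\mu_k^{2+\delta}\ge c(k+1)^{-10/3}.$$

These estimates hold for every step sequence and its associated cost. By Lemma 3, replacing $a_k$ by any $a\ge0$ leaves $\varphi_k$ unchanged. The first estimate at iteration $k+1$ therefore gives $\varphi_k(a)\ge c(k+2)^{-5/3}$. This proves (4).

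*Part b).* Suppose that $f(x_k)\le Ck^{-\alpha}$ for all $k\ge1$. In this part, constants may depend on the assumed bound.

Apply (18) with $\mu=\mu_k$, using (21) for the largest step and (19) for the others. Together with (13), this gives

$$f(x_k)\ge c\mu_k^{3+\delta}\max_{i<k}a_i^2.$$

Hence $\max_{i<k}a_i\le Ck^3$ and $T_k\le Ck^4$. In view of (14), the number

$$\tau=\limsup_{k\to\infty}\frac{\ln T_k}{\ln k}$$

satisfies

$$\alpha/(1+\delta)\le\tau\le4. \tag{22}$$

Whenever $a_k\ge4\Delta$, inequality (15) gives

$$\min(a_k/T_k,1)^3\le Ck^{4\delta-\alpha}.$$

The right side tends to zero. Therefore, for all large $k$,

$$a_k\le4\Delta+CT_kk^{-(\alpha-4\delta)/3}.$$

Put

$$B_k=\max(2/\Lambda,a_0,\dots,a_{k-1}),\qquad\sigma=\tau-(\alpha-4\delta)/3.$$

Then $0<\sigma<\tau$ and $B_k\le k^{\sigma+o(1)}$.

Now use (13), (18), and (20) with $\mu=1/B_k$. Since $f(x_k)$ is bounded, taking logarithms gives

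$$\sum_{i<k}a_i^p\le C(k+B_k^p\ln B_k).$$

Because $a_i\le B_k^{1-p}a_i^p$, it follows that

$$T_k\le C(kB_k^{1-p}+B_k\ln B_k).$$

Thus $\tau\le\max\{1+(1-p)\sigma,\ \sigma\}$. As $\sigma<\tau$, we must have $\tau\le1+(1-p)\sigma$, that is,

$$p\tau+(1-p)(\alpha-4\delta)/3\le1.$$

This contradicts (22) and (6). Q.E.D.

The first part of the proposition needs only a dimension proportional to the number of iterations.

*Corollary 1.1:* Consider iteration (1) without constraints in $n$-dimensional Euclidean space, $n\ge2$, with any starting point and any step-size rule. There is an admissible cost for which (4) holds for all $k\le n-2$.

*Proof:* Let $y_0$ be the starting point. We use the given rule to define a rule on $Q=X$.

As the gradients $\nabla f(x_0),\dots,\nabla f(x_{n-2})$ appear, orthonormalize them in order and map the resulting vectors to successive coordinate vectors. This defines a linear isometry $V$ on their span, and each extension uses only data already available. Present the given rule with $y_0+V(x_i-x_0)$, $V\nabla f(x_i)$, and $\varphi_i$, and adopt its step size. After iteration $n-2$, use zero steps.

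Let $f$ be the cost that Proposition 1 supplies for this rule. Choose an $n$-dimensional subspace containing these $n-1$ gradients and $x_0$, extend $V$ to it, and set

$$\tilde f(y)=f(x_0+V^{-1}(y-y_0)).$$

This function is convex, its gradient has Lipschitz constant $L$, and it vanishes at $y_0-Vx_0$, which is at distance $R$ from $y_0$. For $i\le n-2$, its gradients and its values along the search rays are exactly those presented to the rule. Hence (4) carries over. Q.E.D.

## V. Conclusions

Deterministic searches along the projection arc cannot replace momentum. In the worst case over smooth convex costs in high dimension, each of them needs at least of the order of $(LR^2/\epsilon)^{3/5}$ iterations to reach error $\epsilon$. With momentum, the order $(LR^2/\epsilon)^{1/2}$ suffices. Unlimited cost evaluations on the arc and unlimited memory do not remove the gap.

We do not claim that the exponents $5/3$ and $15/11$ are sharp, and we do not treat strongly convex costs. A randomized rule becomes deterministic once its random choices are fixed, but our cost then depends on those choices, so no bound in expectation follows. Full gradients at rejected trial points would reveal the exchange used in Lemma 3. Variable scaling and Newton steps, as in the combined methods of [4], also lie outside the class considered here.

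## Appendix

*Proof of Lemma 1*

As $\eta\to0$, the function $G$ converges pointwise to

$$G_0(t)=e^{-t}+(1-e^{-t})t^2/8.$$

Uniformly for $0<\eta\le\frac14$, we have $|\ln G(t)|\le t$ on $(0,1]$ and $|\ln G(t)|\le C(1+\ln t)$ on $[1,\infty)$. By dominated convergence in $(\eta,p)$, it suffices to prove that

$$I_0=\int_0^\infty t^{-1.6}\ln G_0(t)\,dt>0.$$

Put $\xi(t)=(e^t-1)t^2/8$ and $\zeta(t)=e^{-t}(8/t^2-1)$. We use the identities

$$\ln G_0=-t+\ln(1+\xi)\quad\text{on }(0,1.4],$$

$$\ln G_0=\ln(t^2/8)+\ln(1+\zeta)\quad\text{on }[1.4,\infty).$$

The two leading terms contribute exactly

$$-\tfrac52(1.4)^{0.4}+(1.4)^{-0.6}\left(\tfrac53\ln0.245+\tfrac{50}9\right)>-0.236. \tag{A1}$$

For the term involving $\xi$, we have $\xi\ge(t^3+t^4/2+t^5/6+t^6/24)/8$. A primitive of $t^{-1.6}$ times this lower bound is

$$\frac18\left(\frac{t^{2.4}}{2.4}+\frac{t^{3.4}}{6.8}+\frac{t^{4.4}}{26.4}+\frac{t^{5.4}}{129.6}\right).$$

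Since $\xi$ increases and $\ln(1+v)/v$ decreases, the ratio $\ln(1+\xi)/\xi$ is smallest at the right end of each interval. This gives the following lower bounds.

| Interval | $\int t^{-1.6}\xi\,dt$ | $\ln(1+\xi)/\xi$ |
|---|---|---|
| $(0,1]$ | 0.076 | 0.905 |
| $[1,1.2]$ | 0.051 | 0.835 |
| $[1.2,1.4]$ | 0.073 | 0.746 |

Multiplying and adding, we obtain

$$\int_0^{1.4}t^{-1.6}\ln(1+\xi)\,dt>0.165. \tag{A2}$$

On $[1.4,2.4]$, the function $t^{-1.6}\zeta(t)$ is a product of positive, decreasing, convex functions. It is therefore convex, and the midpoint rule bounds its integral from below. Its values at $1.5,\ 1.7,\ 1.9,\ 2.1,\ 2.3$ exceed

$$0.298,\quad0.138,\quad0.065,\quad0.030,\quad0.013,$$

respectively. The ratio $\ln(1+\zeta)/\zeta$ exceeds $0.743$ on $[1.4,1.6]$ and $0.832$ on $[1.6,2.4]$. Also, $\zeta\ge0$ up to $\sqrt8$. Hence

$$\int_{1.4}^{\sqrt8}t^{-1.6}\ln(1+\zeta)\,dt>0.2\,(0.743\times0.298+0.832\times0.246)>0.085. \tag{A3}$$

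For $t\ge\sqrt8$ we have $-0.06<\zeta\le0$, so $\ln(1+\zeta)\ge1.04\,\zeta$. The function $t^{-1.6}(1-8/t^2)$ attains its maximum at $t^2=18$, where it is less than $0.056$. Thus

$$\int_{\sqrt8}^\infty t^{-1.6}\ln(1+\zeta)\,dt\ge-1.04\times0.056\times e^{-\sqrt8}>-0.004. \tag{A4}$$

Adding (A1)–(A4) gives $I_0>0.01$. Q.E.D.

## References

Entries [17]–[20] are cited from memory and for attribution only.

[1] A. A. Goldstein, "Convex programming in Hilbert space," *Bull. Amer. Math. Soc.*, vol. 70, pp. 709–710, 1964.

[2] E. S. Levitin and B. T. Polyak, "Constrained minimization methods," *USSR Comput. Math. Math. Phys.*, vol. 6, pp. 1–50, 1966.

[3] G. P. McCormick, "Anti-zig-zagging by bending," *Management Sci.*, vol. 15, 1969.

[4] D. P. Bertsekas, "On the Goldstein–Levitin–Polyak gradient projection method," *IEEE Trans. Automat. Contr.*, vol. AC-21, pp. 174–184, 1976.

[5] J. Barzilai and J. M. Borwein, "Two-point step size gradient methods," *IMA J. Numer. Anal.*, vol. 8, pp. 141–148, 1988.

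[6] E. G. Birgin, J. M. Martínez, and M. Raydan, "Nonmonotone spectral projected gradient methods on convex sets," *SIAM J. Optim.*, vol. 10, pp. 1196–1211, 2000.

[7] Y. Malitsky and K. Mishchenko, "Adaptive gradient descent without descent," in *Proc. ICML*, 2020.

[8] Y. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Math. Dokl.*, vol. 27, pp. 372–376, 1983.

[9] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, pp. 183–202, 2009.

[10] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley, 1983.

[11] D. Young, "On Richardson's method for solving linear systems with positive definite matrices," *J. Math. Phys.*, vol. 32, pp. 243–255, 1953.

[12] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization," arXiv:2309.16530.

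[13] B. Grimmer, K. Shu, and A. L. Wang, "Accelerated objective gap and gradient norm convergence for gradient descent via long steps," arXiv:2403.14045.

[14] J. Bok and J. M. Altschuler, "Accelerating proximal gradient descent via silver stepsizes," in *Proc. COLT*, 2025.

[15] Z. Zhang, J. D. Lee, S. S. Du, and Y. Chen, "Anytime acceleration of gradient descent," in *Proc. COLT*, 2025.

[16] J. M. Altschuler and P. A. Parrilo, "Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule," arXiv:2412.05790.

[17] J. Ma and Y. Chen, "A lower bound for stepsize-based acceleration of gradient descent," preprint, 2026.

[18] M. Jung, H. Cho, and C. Yun, "Stronger lower bounds for (non-)anytime acceleration of gradient descent," preprint, 2026.

[19] Y. Ye and K. Liu, "Silver rate is (almost) optimal for gradient descent," preprint, 2026.

[20] C.-E. Tsai, I. Fatkhullin, L. Zhang, and N. He, "Lower bounds for anytime acceleration of gradient descent," preprint, 2026.

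[21] "Adaptive gradient descent breaks the silver rate," arXiv:2612.38130.

[22] "On randomization in smooth convex optimization and beating the silver exponent," arXiv:2612.42935.

[23] G. Kornowski and O. Shamir, "Open problem: Anytime convergence rate of gradient descent," in *Proc. COLT*, 2024.
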